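# A Complexity Threshold for Proportional Link Linkage Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The proportional link linkage method U-PLL measures the dissimilarity of two clusters by the $U$-quantile of the dissimilarities between their members. We study its exact computation for $n$ points with polynomially bounded integer coordinates, where the dimension and the rational number $U$ are fixed. Under the maximum norm the complexity changes abruptly at $U=1/3$. If $U\ge 1/3$, the hierarchy can be computed in $O(n^{1+\varepsilon})$ time, for every $\varepsilon>0$ and in every dimension. If $U<1/3$ and the Strong Exponential Time Hypothesis holds, then for every $\varepsilon>0$ there is a dimension in which $O(n^{2-\varepsilon})$ time does not suffice. For $U\ge1/3$, a range that contains the minimedian method, we also obtain $O(n^{4/3+\varepsilon})$ time in the Euclidean plane and an exponent below two in every Euclidean dimension. The algorithm rests on a bound for the number of clusters that can occupy one region of space. This bound holds if and only if $U\ge1/3$.

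**Keywords:** Algorithm complexity; Computational geometry; Conditional lower bound; Minimedian clustering method; Quantile linkage; Space distortion.

## 1. Introduction

Sixty years ago Sneath (1966) proposed that two clusters be joined as soon as a prescribed proportion of the possible links between them is present. For nonempty sets $A$ and $B$ of objects, let $F_t(A,B)$ be the fraction of the pairs in $A\times B$ whose dissimilarity is at most $t$. For $0<U\le1$ put

$$\delta(A,B)=\min\{t: F_t(A,B)\ge U\}.$$

The *proportional link linkage* method (U-PLL) starts with $n$ singletons. It repeatedly agglomerates two clusters for which $\delta$ is least, and it records that value as the *level* of the new cluster. The choice $U=1$ gives complete linkage, $U=1/2$ gives the *minimedian* method, and single linkage is the limit as $U$ tends to zero with $n$ fixed. Each of these methods depends only on the rank order of the dissimilarities. They have reappeared among the linkages based on ordered weighted averages (Gagolewski et al. 2023).

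Day and Edelsbrunner (1985) proved that the levels produced by U-PLL never decrease. They also proposed the minimedian method as the standard of space conservation for ordinal data. To make the family usable for large $n$, they designed an algorithm that takes $O(n^2\log n)$ time, and they asked for faster algorithms and for lower bounds.

When the input is a dissimilarity matrix, at most a logarithmic factor can be saved. The same holds for the algorithms of that order for the combinatorial methods, for which quadratic algorithms are indeed known (Day and Edelsbrunner 1984; Müllner 2011). Much more is at stake when the objects are points described by a fixed number $d$ of coordinates and dissimilarity is distance. The input then has linear size, and the two ends of the family can be computed quickly. Single linkage takes nearly linear time under the norms $\ell_1$ and $\ell_\infty$ (Gabow, Bentley, and Tarjan 1984). Complete linkage takes $O(n\log n)$ time under those norms and $O(n\log^2 n)$ time in the Euclidean plane (Krznaric and Levcopoulos 1998, 2002). We know of no earlier subquadratic algorithm for any fixed $0<U<1$.

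Krznaric and Levcopoulos proceed through geometrically increasing levels and exploit the fact that few clusters lie near any given one. We adopt their strategy. Bateni et al. (2025) use packing arguments of a related kind for a class of linkages that includes the centroid and Ward methods. Their class requires an approximate triangle inequality, which the minimedian method violates. The difficulty with U-PLL is that each agglomeration disregards a fraction $1-U$ of the distances. A cluster may therefore have widely separated parts, and different clusters may interpenetrate.

We show that the extent of this interpenetration governs the complexity of the method. Let $U$ be a fixed rational number, and let the coordinates be integers bounded by a polynomial in $n$. When $U\ge1/3$ we compute the exact hierarchy deterministically, for any fixed $d$ and $\varepsilon>0$, in time

- $O(n^{1+\varepsilon})$ under $\ell_1$ and $\ell_\infty$;
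- $O(n^{4/3+\varepsilon})$ in the Euclidean plane;
- $O(n^{2-2/(d+2)+\varepsilon})$ in Euclidean $d$-space.

When $U<1/3$ we show that, under the Strong Exponential Time Hypothesis, no exponent below two serves for $\ell_\infty$ in all fixed dimensions. The hard methods thus lie between easy ones, with single linkage on one side and $\tfrac13$-PLL on the other.

Earlier conditional lower bounds on the time of agglomerative clustering concern high dimensions, where finding the first agglomeration is already hard (Abboud, Cohen-Addad, and Houdrouge 2019), or weighted graphs (Bateni et al. 2024). In our instances closest pairs of points are easy to find, and the difficulty comes from the clusters that the method itself builds.

All our results hold however ties are broken. Logarithms have base two, and $n\ge2$. Constants hidden by $O(\cdot)$ may depend on $U$, $d$, $\varepsilon$, and the norm.

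## 2. Crowding of the Clustering Space

Fix a run of U-PLL on a set $S$ of $n$ points in $\mathbb R^d$, under any norm. A *cluster* is any of the $2n-1$ sets that occur in the run. Write $h(A)$ for the level of cluster $A$, with $h(A)=0$ for a singleton. The two clusters agglomerated into $A$ are its *children*. Let $P(t)$ be the partition reached after all agglomerations of level at most $t$. Because levels never decrease (Day and Edelsbrunner 1985, Theorem 2), we have

$$F_{h(A)}(A',A'')\ge U\quad\text{if } A',A'' \text{ are the children of } A, \tag{1}$$

$$F_t(A,B)<U\quad\text{if } A,B \text{ are distinct members of } P(t). \tag{2}$$

Any two distinct points of $A$ are first united by exactly one agglomeration. Hence (1) gives $F_{h(A)}(A,A)\ge U$.

The number $1/3$ enters as follows. Divide space into three consecutive zones, and ignore links that cross their boundaries. Suppose two clusters combine into one whose middle zone is lighter than both outer zones, although neither cluster has this property. Then their masses are oppositely ordered across the zones. By Chebyshev's sum inequality, fewer than a third of their pairs share a zone. Our first lemma is a form of this observation that tolerates boundary effects.

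Put $\theta=1/200$ and $\phi(x)=\min\{2x,(1+3x)/6\}$. Call a probability vector $m=(m_1,m_2,m_3)$ *hollow* if $m_1>\phi(m_2)$ and $m_3>\phi(m_2)$.

**Lemma 1** *Let $m$ and $m'$ be probability vectors that are not hollow. If $\bar m=\lambda m+(1-\lambda)m'$ is hollow for some $1/2\le\lambda\le1$, then $\sum_i m'_i\max\{m_i,\theta\}<1/3$.*

**Proof** Since $\phi$ is concave, each of the conditions $m_1\le\phi(m_2)$ and $m_3\le\phi(m_2)$ defines a convex set. Neither set can contain both $m$ and $m'$. Exchanging the indices 1 and 3 if necessary, we may assume

$$m_3\le\phi(m_2)<m_1,\qquad m'_1\le\phi(m'_2)<m'_3 .$$

Put $x=m_2-\frac13$, $x'=m'_2-\frac13$, $y=m_1-m_3>0$, and $y'=m'_3-m'_1>0$. The inequality $6m_3\le1+3m_2$ says that $x\ge-y/2$, and likewise $x'\ge-y'/2$. A hollow vector has middle entry less than $1/3$, so $x$ and $x'$ are not both positive. Therefore $xx'\le yy'/4$, and

$$\sum_i m_im'_i=\tfrac13+\tfrac32xx'-\tfrac12yy'\le\tfrac13-\tfrac18yy' . \tag{3}$$

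This proves the lemma if every $m_i$ is at least $\theta$.

Otherwise $m_3<.01$, because $m_3<m_1$ and $m_3\le2m_2$. From $m_1+m_2>.99$ and $m_1>\phi(m_2)$ we get $m_1>.44$, so $y>.43$. Suppose that $y'\le1/7$. Then $m'_2\ge\frac13-\frac1{14}$ and $m'_3\le\frac13+\frac3{28}$. Thus $m'_3\le2m'_2$, and so $\bar m_3\le2\bar m_2$. Also,

$$1+3m'_2-6m'_3=6x'-3y'\ge-\tfrac67,\qquad 1+3m_2-6m_3>.94 .$$

Since $\lambda\ge1/2$, it follows that $6\bar m_3\le1+3\bar m_2$. Then $\bar m$ is not hollow, contrary to hypothesis. Hence $y'>1/7$ and $yy'/8>\theta$. Replacing $m_i$ by $\max\{m_i,\theta\}$ increases the sum in (3) by at most $\theta$. ●

Next we show that most of a cluster lies near one point. Let $g_j(A)$ be the greatest level of a cluster $B\subseteq A$ with $|B|\le2^{-j}|A|$, or zero if there is no such cluster. Put

$$\Lambda(A)=\sum_{j\ge0}g_j(A),$$

so that $h(A)\le\Lambda(A)\le h(A)\log|A|$.

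**Lemma 2** *If $U\ge1/3$, every cluster $A$ contains a point $o$, called its center, with the following property. For each integer $l\ge1$, at most a fraction $(4/5)^l$ of $A$ is farther than $10^4\,l\,\Lambda(A)$ from $o$.*

**Proof** Assume $|A|\ge2$. Since $F_{h(A)}(A,A)\ge1/3$, some $o\in A$ has at least a third of $A$ within distance $h(A)$. Put $f(x)=\|x-o\|$ and $W=10^4\Lambda(A)$. Numbers $s<t$ define three zones, namely $f\le s$, $s<f\le t$, and $f>t$. The *vector* of a cluster lists the fractions of its points in these zones.

We claim that the vector of $A$ is not hollow when $t-s=W$. Suppose it is. Starting with $B=A$, we modify $B$, $s$, and $t$ so that the vector of $B$ remains hollow. Such a $B$ is never a singleton. Let its children be $B'$ and $B''$, where $|B'|\ge|B''|$, and let their vectors be $m$ and $m'$. Put $h=h(B)$ and

$$\Sigma=(s-2h,s+2h]\cup(t-2h,t+2h].$$

One of two steps applies.

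*Descent.* Suppose at most $\theta|B'|$ points of $B'$ have $f\in\Sigma$. Consider a point of $B''$ in zone $i$. Either all points within distance $h$ of it lie in zone $i$, or all of them have $f\in\Sigma$. By (1),

$$\tfrac13\le F_h(B',B'')\le\sum_i m'_i\max\{m_i,\theta\}.$$

Lemma 1 shows that one of the children has a hollow vector. Replace $B$ by that child.

*Narrowing.* Otherwise, provided $t-s>8h$, replace $s$ by $s+4h$ and $t$ by $t-4h$. Mass can only pass from the middle zone to the outer zones, so the vector of $B$ remains hollow.

Levels do not increase during descent. After a narrowing, every later set $\Sigma$ therefore lies between the two intervals of the present one. Thus the sets $\Sigma$ of different narrowings are disjoint.

Consider the narrowings at which $2^{-j-1}|A|<|B|\le2^{-j}|A|$. All these clusters are contained in the first of them. At each such narrowing, more than $\theta|B|/2>2^{-j}|A|/800$ points of $B$ have $f\in\Sigma$. So there are fewer than 800 of these narrowings, and each reduces $t-s$ by at most $8g_j(A)$. Summing over $j$, we find that $t-s\ge W-6400\Lambda(A)>8h$ at all times. Consequently another step is always possible. But there can be only finitely many steps of either kind. This contradiction proves the claim.

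Now take $s=lW$ and $t=(l+1)W$ with $l\ge1$, and let $m$ be the vector of $A$. Since $m_1\ge1/3\ge m_3/2$, the claim gives $m_3/2\le\min\{m_1,m_3\}\le2m_2$. Hence $m_3\le\frac45(m_2+m_3)$. At most two thirds of $A$ has $f>W$, and the lemma follows by induction on $l$. ●

Taking $l=\lceil4\log n\rceil$ shows that, when $U\ge1/3$,

$$\operatorname{diam}A\le\Gamma h(A),\qquad\text{where }\Gamma=10^5\lceil\log n\rceil^2. \tag{4}$$

A bound on diameters does not by itself prevent many clusters from sharing a region. We shall find inside each cluster a smaller one that can be described by its location, its scale, and a bounded amount of further information. Two clusters with the same description cannot coexist.

**Theorem 1** *Fix $1/3\le U\le1$, a norm on $\mathbb R^d$, and $\varepsilon>0$. For all $\alpha>0$ and $R\ge1$, a ball of radius $R\alpha$ meets $O(R^dn^\varepsilon)$ members of $P(\alpha)$.*

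**Proof** Define $\rho>1$ by $\rho^d=(3/2)^{\varepsilon/2}$, and put $\beta_j=\alpha\rho^{-j}$ for $j\ge0$. Let $A\in P(\alpha)$. Among the pairs $(B,j)$ with $B\subseteq A$ and $B\in P(\beta_j)$, choose one that minimizes $(3/2)^j|B|$. Comparison with $(A,0)$ gives $(3/2)^j\le n$, that is,

$$\rho^{jd}\le n^{\varepsilon/2}. \tag{5}$$

Write $\beta=\beta_j$. By minimality, for each $i\ge0$,

$$\text{every member of }P(\beta\rho^{-i})\text{ inside }B\text{ has at least }(2/3)^i|B|\text{ points.} \tag{6}$$

For $i=1$ there is room for only one such member, so $h(B)\le\beta/\rho$.

A cluster inside $B$ of level greater than $\beta\rho^{-i}$ contains at least two members of $P(\beta\rho^{-i})$. By (6) it has more than $2^{-i}|B|$ points. So if $E\subseteq B$ and $E\in P(\beta\rho^{-k})$, then $g_i(E)\le\beta\rho^{-\max\{i,k\}}$ for all $i$, and

$$\Lambda(E)\le\beta\rho^{-k}\Bigl(k+\frac{\rho}{\rho-1}\Bigr). \tag{7}$$

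In particular $\Lambda(B)=O(\beta)$.

For each $j$, fix a tiling of $\mathbb R^d$ by congruent half-open cubes of diameter $\beta_j-\beta_{j+1}$, called *cells*. The *home* of $B$ is the cell of the $j$-th tiling that contains the center of $B$. We assign to $A$ a *signature* consisting of $j$, the home of $B$, and one of $O(1)$ labels. We choose the labels so that distinct members of $P(\alpha)$ have distinct signatures.

Suppose first that $U<1$. Choose a constant $l$ with $(1-(4/5)^l)^2\ge(1+U)/2$. By (7) there is a constant $k\ge1$ such that $2\cdot10^4\,l\,\Lambda(E)\le\beta/\rho$ for each $E\in P(\beta\rho^{-k})$ inside $B$. Lemma 2 then gives $F_{\beta/\rho}(E,E)\ge(1+U)/2$. By (6), the sets $E\times E$ make up at least a fraction $(2/3)^k$ of $B\times B$. The remainder of $B\times B$ is partitioned into products of two children of a cluster of level at most $\beta/\rho$, and (1) applies to each product. Hence

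$$F_{\beta/\rho}(B,B)\ge U+\sigma,\qquad\text{where }\sigma=(2/3)^k(1-U)/2>0. \tag{8}$$

By Lemma 2 and $\Lambda(B)=O(\beta)$, all but a fraction $\sigma/4$ of $B$ lies in a cubical block of $Z$ cells centered at its home, where $Z$ is a constant. The label lists the fractions of $B$ in these cells, each rounded down to a multiple of $\sigma/(2Z)$.

Suppose that distinct clusters $A,A'\in P(\alpha)$ have the same signature. Their chosen subclusters $B,B'$ are distinct members of $P(\beta)$. The distributions of $B$ and $B'$ over the cells differ by a total of at most $\sigma$. Uniformly random points $y\in B$ and $y'\in B'$ can therefore be coupled to lie in the same cell with probability at least $1-\sigma$. When they do, $\|x-y\|\le\beta/\rho$ implies $\|x-y'\|\le\beta$. Take $x$ uniformly from $B$, independently of $(y,y')$. Then (8) gives $F_\beta(B,B')\ge U$, which contradicts (2).

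If $U=1$, then $B$ has diameter at most $\beta/\rho$. Let its label be the set of cells that it meets, relative to its home. Equal signatures then imply $F_\beta(B,B')=1$, again contradicting (2).

Finally, suppose $A$ meets a given ball of radius $R\alpha$. By (4), $A$ lies in the concentric ball of radius $(R+\Gamma)\alpha$. For each $j$ this allows $O((R+\Gamma)^d\rho^{jd})$ homes. Summing over the values of $j$ permitted by (5), we obtain $O((R+\Gamma)^dn^{\varepsilon/2})=O(R^dn^\varepsilon)$ signatures. ●

## 3. An Algorithm for U-PLL Clustering when U ≥ 1/3

Now let $S\subseteq\{0,\dots,\Delta\}^d$ with $\Delta\ge2$, and let the norm be $\ell_1$, $\ell_2$, or $\ell_\infty$. We measure time on a random access machine with words of $O(\log(n\Delta))$ bits. The Euclidean subroutines quoted below are stated for the real-number machine customary in computational geometry, and our Euclidean bounds are meant in that model. Ties may be broken by any ordering of pairs of clusters that can be evaluated in constant time, such as the lexicographic ordering of their least objects.

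The algorithm in Table 1 works in phases. The phase with parameter $\alpha$ transforms $P(\alpha/2)$ into $P(\alpha)$. Distinct points are at distance at least one, so $P(1/2)$ consists of singletons.

Each cluster is stored as a list of points, one of which is its *representative*. During a phase, two current clusters are *neighbors* if their representatives lie in equal or touching cubes of a grid of side $(2\Gamma+1)\alpha$. The occupied cubes are kept in a balanced search tree. A priority queue $Q$ holds all pairs of neighbors, labeled by their exact dissimilarities.

**TABLE 1**

Neighbor Algorithm for U-PLL

```
begin
    P ← {{x} : x ∈ S};  α ← 1
    while |P| > 1 do
        begin
1.          Enter the representatives of P in a grid of side (2Γ+1)α.
2.          Q ← all pairs {A,B} of neighbors, with labels δ(A,B)
            while Q contains a label ≤ α do
                begin
3.                  {A,B} ← MIN(Q)
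4.                  Replace A and B, in P and in the grid,
                        by C = A ∪ B at level δ(A,B).
5.                  Delete from Q all pairs containing A or B.
6.                  For each neighbor E of C, insert {C,E} in Q
                        with label δ(C,E).
                end
            α ← 2α
        end
end
```

To evaluate $\delta(A,B)$ in lines 2 and 6, we perform a binary search on the integer $t$, or on $t^2$ under $\ell_2$. This takes $O(\log\Delta)$ evaluations of $F_t(A,B)$.

**Theorem 2** *Fix a rational $1/3\le U\le1$, a dimension $d$, one of the three norms, and $\varepsilon>0$. Suppose that $F_t(A,B)$ can be computed in $O(N^\tau)$ time, where $N=|A|+|B|$ and $\tau\ge1$. Then the neighbor algorithm computes the exact U-PLL hierarchy of $n$ points of $\{0,\dots,\Delta\}^d$, with its levels, in $O(n^{\tau+\varepsilon}\log^2\Delta)$ time.*

**Proof** Assume inductively that the agglomerations made so far agree with the run of U-PLL determined by the rule for ties. In the phase with parameter $\alpha$, every current cluster has level at most $\alpha$. By (4) it has diameter at most $\Gamma\alpha$. If $\delta(A,B)\le\alpha$, then the representatives of $A$ and $B$ are within distance $(2\Gamma+1)\alpha$, so $A$ and $B$ are neighbors. Thus $Q$ contains every pair with dissimilarity at most $\alpha$. Line 3 therefore selects the correct pair, and the phase ends precisely at $P(\alpha)$.

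Call a cluster *active* if it is current at some time during the phase. An active cluster is a union of members of $P(\alpha/2)$. The active clusters that contain a given point lie in one ball of radius $O(\Gamma\alpha)$. So do all clusters that are ever neighbors of a given active cluster. By Theorem 1, applied with $\varepsilon/4$, such a ball meets at most $K=O(n^{\varepsilon/3})$ members of $P(\alpha/2)$. Since any two clusters are nested or disjoint, the ball contains fewer than $2K$ active clusters.

It follows that the active clusters have total size at most $2Kn$, and that each takes part in fewer than $2K$ evaluations of $\delta$. Over all evaluations in the phase,

$$\sum(|A|+|B|)\le4K^2n,\qquad\text{and so}\qquad\sum(|A|+|B|)^\tau\le4K^2n^\tau .$$

The evaluations cost $O(K^2n^\tau\log\Delta)$ time. The grid and the queue cost $O(Kn\log(n\Delta))$ time. There are $O(\log\Delta)$ phases. ●

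**Corollary** *Fix a rational $1/3\le U\le1$, a dimension $d$, and $\varepsilon>0$. For integer coordinates bounded by a polynomial in $n$, the U-PLL hierarchy can be computed in $O(n^{1+\varepsilon})$ time under $\ell_1$ and $\ell_\infty$, in $O(n^{4/3+\varepsilon})$ time in the Euclidean plane, and in $O(n^{2-2/(d+2)+\varepsilon})$ time in Euclidean $d$-space.*

**Proof** Under $\ell_\infty$, computing $F_t$ amounts to counting at most $N$ points in each of at most $N$ boxes. This takes $O(N\log^dN)$ time (Bentley 1980). The map that sends a point to the $2^d$ signed sums of its coordinates reduces $\ell_1$ to $\ell_\infty$.

In the Euclidean plane, the pairs of $A\times B$ within a given distance can be counted in $O(N^{4/3}\log N)$ time (Katz and Sharir 1997; see also Wang and Zhao 2023).

In Euclidean $d$-space, the map $x\mapsto(x,\|x\|^2)$ turns balls into halfspaces of $\mathbb R^{d+1}$. There, $N$ halfspace counting queries on $N$ points can be answered in $O(N^\tau)$ total time for any $\tau>2-2/(d+2)$ (Matoušek 1993). ●

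Some form of distance selection is unavoidable. If two sets $X$ and $Y$ have diameters smaller than the least distance between them, then the last level in the hierarchy of $X\cup Y$ is $\delta(X,Y)$. Thus any U-PLL algorithm also finds the $U$-quantile of the distances between two separated sets. For $U=1$ this is a farthest pair problem, and the bounds of Krznaric and Levcopoulos are better than ours where they apply.

## 4. A Lower Bound for U-PLL Clustering when U < 1/3

Throughout this section $0<U<1/3$ is a fixed rational number and the norm is $\ell_\infty$. We first describe sequences of agglomerations that satisfy (1) and carry mass over long distances. We then force U-PLL to follow them by adding a fixed number of coordinates.

A *plan* is a rooted binary tree whose leaves have positions in $\mathbb Z^k$, with repetitions allowed. Each internal node has two children. We require that at least a fraction $U$ of the pairs of leaves, one below each child, have positions within distance one. The *profile* of a plan is the probability distribution of its leaf positions.

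Plans with profiles $\mu$ and $\nu$ may certainly be *joined* under a new root if

$$\langle\mu,\nu\rangle=\sum_p\mu(p)\nu(p)\ge U .$$

A *pile* is a balanced plan whose leaves all have the same position. It is no taller than any plan with the same number of leaves. To *enlarge* a plan by $r$ is to replace each leaf with a pile of $r$ leaves at that position. This preserves the profile and adds $\lceil\log r\rceil$ to the height.

Let $\pi_{xz}$ be the distribution with mass $2/3$ at $x$ and $1/3$ at $z$. An *$(x,z,\eta)$-dumbbell* is a plan whose profile is everywhere at least $(1-\eta)\pi_{xz}$. Since $U<1/3$, we can fix an integer $R\ge8$ with

$$(1-1/R)^4\ge3U .$$

Put $\kappa=(1-1/R)^2/3$.

**Lemma 3** *There is a constant $c\ge1$, depending only on $U$, with the following property. Let $L\ge2$ and $1/\eta\ge 2$ be powers of two, and let $x\ne z$ lie in $\{0,\dots,L\}^k$. Then there is an $(x,z,\eta)$-dumbbell of height at most $c\log(L/\eta)$ with positions in $\{0,\dots,L\}^k$. Its number of leaves depends only on $U$, $L$, and $\eta$, and for fixed $k$ it can be built in time proportional to that number.*

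**Proof** We use two operations on a plan with $N$ leaves. Each adds only a constant to the height.

*Refreshing.* Suppose the profile $\mu$ satisfies $\mu(x),\mu(z)\ge\kappa$. Enlarge the plan by $R$. Then perform $R$ rounds, each of which joins to it three piles of $N$ leaves, at $x$, $x$, and $z$ in turn.

At the start of a round the profile is a mixture of $\mu$ and $\pi_{xz}$, so it has mass at least $\kappa$ at both positions. Before the last join of the round, the number of leaves grows by a factor of at most $1+2/R$. Each join therefore has inner product at least

$$\kappa/(1+2/R)\ge\kappa(1-1/R)^2\ge U .$$

The final profile is $\frac14\mu+\frac34\pi_{xz}$. Thus refreshing can be repeated, and $j$ repetitions yield an $(x,z,4^{-j})$-dumbbell.

*Doubling.* Let $X$ be a $(0,\ell,1/R)$-dumbbell on the line. Its reflection $X'$ in the point $\ell$ is a $(2\ell,\ell,1/R)$-dumbbell. Start with a pile of $RN$ leaves at $\ell$. Perform $R^2$ rounds, each of which joins to it a copy of $X$ and then a copy of $X'$.

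After $j$ rounds there are $(R+2j)N$ leaves. The numbers of leaves at $0$, $\ell$, and $2\ell$ are at least $(1-1/R)N$ times the entries of

$$\bigl(\tfrac23j,\ R+\tfrac23j,\ \tfrac23j\bigr).$$

This vector has inner product exactly $(R+2j)/3$ with both $(\frac23,\frac13,0)$ and $(0,\frac13,\frac23)$. Hence both joins of the next round have inner product at least

$$(1-1/R)^2\,\frac{R+2j}{3(R+2j+1)}\ge\frac{(1-1/R)^3}{3}\ge U .$$

After the last round, the mass at each of $0$ and $2\ell$ is at least

$$(1-1/R)\,\frac{2R^2}{3(R+2R^2)}\ge\kappa .$$

Refreshing $\lceil\log R\rceil$ times now gives a $(0,2\ell,1/R)$-dumbbell.

Three leaves at $0,0,1$ form a $(0,1,0)$-dumbbell. Double it $\log L$ times and refresh it $\log(1/\eta)$ times to obtain a $(0,L,\eta)$-dumbbell. Then replace each position $t$ by $x+(t/L)(z-x)$, rounded down in each coordinate. Positions that were within distance one remain so. The sizes of the successive plans grow geometrically, which gives the time bound. ●

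Logarithmic height allows us to impose the order of agglomeration in fixed dimension. We reuse coordinates cyclically over a sequence of scales, as in the embedding of Assouad (1983).

**Lemma 4** *For each $\lambda>1$ there is an integer $m$ with the following property. Let $T$ plans of height at most $H_0$ be given, and put $H=H_0+\lceil\log T\rceil$. One can append to the position of each leaf $m$ integer coordinates from $[0,\lambda^{m+H}]$ so that the resulting points are distinct, and so that every run of U-PLL on them reaches the partition into the leaf sets of the $T$ plans at a level no greater than $\lambda^{m+H}$.*

**Proof** Choose $m$ with $\lambda^m\ge\lambda^{m-1}+2$. Put $u_r=0$ for $r\le0$, and

$$u_r=u_{r-1}+2u_{r-m}+1\qquad(r\ge1).$$

Induction gives $u_r+\frac12\le\lambda^{m+r}$ for $r>-m$.

Give each leaf $H$ bits. For each internal node of height $r$, set bit $r$ to one for the leaves below its second child. All other bits among the first $H_0$ are zero. The remaining bits encode the number of the plan. The $m$ new coordinates are initially zero. For each bit $r$ that equals one, add $u_r-u_{r-m}$ to the new coordinate numbered $r\bmod m$.

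Suppose $r$ is the highest bit in which two leaves differ. Each new coordinate then differs by at most $u_r$. The coordinate numbered $r\bmod m$ differs by at least $u_r-2u_{r-m}>u_{r-1}$. This has three consequences.

- Leaves of different plans are at distance greater than $u_{H_0}$.
- Leaves whose lowest common ancestor has height $r$ are at distance greater than $u_{r-1}$.
- The leaf sets of the two children of a node of height $r$ have dissimilarity at most $u_r$. This uses the definition of a plan and $u_r\ge1$.

Assume that every current cluster is the leaf set of a node. Call a node *pending* if its leaves do not yet lie in one cluster, and let $r$ be the least height of a pending node. The children of such a node are current clusters with dissimilarity at most $u_r$.

Two current clusters that are not siblings either belong to different plans or have a pending node strictly below their lowest common ancestor. In both cases their dissimilarity exceeds $u_r$. The next agglomeration therefore joins siblings, at a level no greater than $u_{H_0}$. The lemma follows by induction. ●

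The Strong Exponential Time Hypothesis (SETH) asserts that for each $\varepsilon>0$ there is a clause width for which satisfiability of formulas in conjunctive normal form with $v$ variables cannot be decided in $O(2^{(1-\varepsilon)v})$ time (Impagliazzo and Paturi 2001).

In the *orthogonal vectors problem* we are given two lists of $M$ vectors from $\{0,1\}^D$, where $D=\lceil\log^2M\rceil$. We must decide whether $a\cdot b=0$ for some $a$ in the first list and $b$ in the second. SETH implies that this problem has no $O(M^{2-\varepsilon})$ time algorithm for any $\varepsilon>0$ (Williams 2005, with the sparsification lemma of Impagliazzo, Paturi, and Zane 2001).

**Theorem 3** *Fix a rational $0<U<1/3$ and $0<\varepsilon<1$. There is a dimension $d$ for which the following statements hold for sets of $n$ points of $\{0,\dots,n\}^d$ under $\ell_\infty$.*

*(a) For infinitely many $n$ there are such a set and a level $\alpha$ for which, in every run of U-PLL, a ball of radius $\alpha$ meets at least $n^{1-\varepsilon}$ members of $P(\alpha)$.*

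*(b) If SETH holds, no algorithm computes a U-PLL hierarchy, with its levels, in $O(n^{2-\varepsilon})$ time, even if it may break ties as it pleases.*

**Proof** Let $k\ge2c$ be a constant integer, to be chosen at the end. Take an instance of the orthogonal vectors problem with $M$ large. Put $\alpha=\lceil M^{1/(2k)}\rceil$, so that $\alpha\ge2D+2$. Let $L$ be the least power of two that is at least $M^{2/k}$. Call two positions *close* if their distance is at most $\alpha$. We build one plan for each of the $2M$ vectors.

*Sites.* Each vector has a *hub* and $D$ *code sites*, all on the first coordinate axis of $\mathbb Z^k$. For $t=1,\dots,D$ they are placed as follows.

| Vector | Hub | Code site $t$ |
|---|---|---|
| $a$ in the first list | $0$ | $2\alpha-2t-a_t$ |
| $b$ in the second list | $\alpha$ | $3\alpha-2t-1+b_t$ |

The two hubs are close. The code sites of the first list are close to the hub of the second list. No other code site and hub are close.

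Code site $t$ of $a$ is close to code site $t'$ of $b$ exactly when $2(t-t')+a_t+b_{t'}\le1$. This always holds for $t<t'$ and never for $t>t'$. For $t=t'$ it holds exactly when $a_tb_t=0$. So the number of close pairs of code sites is

$$\binom{D+1}{2}-a\cdot b. \tag{9}$$

Each vector also has its own *private site*, taken from $\{5\alpha,7\alpha,\dots,(2G+3)\alpha\}^k$, where $G=\lceil(2M)^{1/k}\rceil$. A private site is close to no other site. Since $G\alpha=O(M^{3/(2k)})$, all sites lie in $\{0,\dots,L\}^k$.

*Plans.* Put

$$q=\frac1{3R},\qquad w=\frac qD,\qquad \Xi=\frac49+\frac{2q}3+w^2\binom{D+1}2 .$$

Then $\frac49<\Xi-w^2/2<\Xi\le(\frac23+q)^2\le1$. Define $\xi_0>0$ by $\xi_0^2(\Xi-w^2/2)=U$, so that $U<\xi_0^2<3/4$. Let $\eta$ be the greatest power of $1/2$ not exceeding $Uw^2/10$. Let $\xi$ be the least multiple of $\eta$ that is at least $\xi_0$. Then $\eta\le1/R$, $0<\xi<1$, and $0\le\xi^2-\xi_0^2\le2\eta$.

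For each vector take $RD$ dumbbells from Lemma 3, all with error $\eta$ and with their heavy end at its hub. One of them ends at each code site, and the others end at the private site. Join them in a balanced binary tree to form the *core*. Each of these joins has inner product at least $\frac49(1-\eta)^2>\frac13$.

Let the core have $N$ leaves. Enlarge it by $\xi/\eta$, and join it to a pile of $(1-\xi)N/\eta$ leaves at the private site. This join has inner product at least $(1-\eta)(1-1/R)/3\ge\kappa\ge U$.

Define the *ideal profile* of the vector to have mass $2\xi/3$ at its hub, mass $w\xi$ at each of its code sites, and the remaining mass at its private site. The actual profile is at least $1-\eta$ times the ideal one. Apply this bound both to the close pairs and to the other pairs between two plans. It shows that the fraction of close pairs differs from its ideal value by at most $2\eta$.

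*The threshold.* For vectors $a$ and $b$ in different lists, (9) shows that the ideal value is $\xi^2(\Xi-w^2\,a\cdot b)$. For two vectors in the same list it is at most $\xi^2(\frac49+q^2)\le\xi^2(\Xi-w^2)$. Thus, for an orthogonal pair from different lists, the actual fraction is at least

$$\xi_0^2\,\Xi-2\eta\ \ge\ U+Uw^2/2-2\eta\ >\ U. \tag{10}$$

For every other pair of plans it is at most

$$\xi_0^2(\Xi-w^2)+4\eta\ \le\ U-Uw^2/2+4\eta\ <\ U. \tag{11}$$

*The point set.* Both $D$ and $1/\eta$ are bounded by powers of $\log M$. The plans therefore have height at most

$$H_0=(2c/k)\log M+O(\log\log M).$$

Apply Lemma 4 with $T=2M$ and $\lambda=2^{1/(7k)}$. For large $M$ we have $H\le3\log M$, and so

$$\lambda^{m+H}\le\lambda^mM^{3/(7k)}\le\alpha .$$

We obtain $n$ distinct points in dimension $d=k+m$, where

$$2M\le n\le2M\cdot2^{H_0}=M^{1+2c/k+o(1)} .$$

Their coordinates are at most $L\le2M\le n$, and they can be listed in $O(n\log M)$ time.

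By Lemma 4, the first $n-2M$ agglomerations of any run assemble the $2M$ plans, at levels no greater than $\alpha$. The appended coordinates differ by at most $\alpha$. Hence two points are within distance $\alpha$ exactly when their positions are close. By (10) and (11), the next agglomeration has level at most $\alpha$ if and only if the lists contain an orthogonal pair.

Choose $k$ so large that $2c/k\le\varepsilon/4$. For (a), let every vector consist of ones. Then $P(\alpha)$ has $2M\ge n^{1-\varepsilon}$ members, and each has a point within distance $\alpha$ of the origin. For (b), an $O(n^{2-\varepsilon})$ time algorithm would solve the orthogonal vectors problem in $M^{(1+\varepsilon/4)(2-\varepsilon)+o(1)}=O(M^{2-\varepsilon/2})$ time, contrary to SETH. ●

## 5. Conclusion

Day and Edelsbrunner divided the proportional link linkage methods at $U=1/2$ according to the direction in which they distort space. For points in fixed dimension there is a second division at $U=1/3$. At and above this value, a ball whose radius is the current level meets $O(n^\varepsilon)$ clusters. This yields exact algorithms with exponent below two, and with exponent arbitrarily near one under $\ell_1$ and $\ell_\infty$, when the coordinates are polynomially bounded integers. Below this value such a ball can meet $n^{1-\varepsilon}$ clusters under $\ell_\infty$ in a sufficiently large fixed dimension. If SETH holds, the exponent two of Day and Edelsbrunner's algorithm is then the best that serves in all fixed dimensions.

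Several questions remain. Our lower bound is proved only for $\ell_\infty$, and its dimension depends on $U$ and $\varepsilon$. The complexity for $U<1/3$ in the plane is therefore still unknown. The constants in Theorem 1 are very large, and we make no claim that the neighbor algorithm is practical as it stands. It would be useful to replace $n^\varepsilon$ in that theorem by a power of $\log n$, and to remove the dependence of the running time on $\Delta$.
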